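\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Maximal Stability of Throughput Based User Association in Millimeter Wave Networks with at Most One Line of Sight Link per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Throughput based association policy, each user of a millimeter wave (mmWave) network joins the base station (BS) that offers it the highest throughput on arrival. Gupta, Singh and Kasbekar proved stability conditions for this policy in three particular networks with two BSs. We determine its stability region exactly in their Line of Sight (LoS)/Non-LoS (NLoS) model, in which arrivals are Poisson, file sizes are exponential, link rates are fixed, and a user has an LoS link to at most one BS and NLoS links to all the others. For any number of BSs, any numbers of radio frequency chains, any LoS and NLoS rates and any distribution of users over the cells, the policy is stable whenever some association policy is. The proof uses a piecewise quadratic Lyapunov function for the fluid limit. When all BSs have the same two rates and every user has an LoS link, we also show that the Signal to Noise Ratio based, Load based and Mixed policies have strictly smaller stability regions, apart from special traffic patterns. Finally, for an arbitrary finite set of rate vectors, we show that the Throughput based policy supports at least a fraction $1/2+1/(2+\ln R)$ of the capacity, where $R$ is the ratio of the largest to the smallest positive rate.
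\end{abstract}

\begin{IEEEkeywords}
mmWave Networks, User Association, Maximal Stability, Fluid Limit, Lyapunov Function.
\end{IEEEkeywords}

\section{Introduction}
A user of a millimeter wave (mmWave) network can often choose between a fast Line of Sight (LoS) link to one base station (BS) and slower Non-LoS (NLoS) links to others. An NLoS link relieves a crowded cell, but the same file then occupies a BS for longer. An association policy can thus lose capacity by using NLoS links too rarely or too often. It is natural to ask whether users who simply maximize their own throughput strike the right balance.

Gupta, Singh and Kasbekar~\cite{gupta} studied this Throughput based policy together with the Signal to Noise Ratio (SNR) based, Load based and Mixed policies. In their simulations it had the largest stability region of the four and was close to maximally stable. Their theorem on this policy~\cite[Theorem 6]{gupta} covers three networks, each with two BSs and an LoS rate equal to twice the NLoS rate. In two of them all users arrive in one cell. In the third the cells are equally loaded, and stability is proved up to one third of the capacity. No stability result is given for this policy with more than two BSs.

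In this paper, we prove that the Throughput based policy is maximally stable throughout the LoS/NLoS model of~\cite{gupta} (Theorem~\ref{thm:main}). In that model arrivals are Poisson, file sizes are exponential, link rates are fixed, and each user has one LoS link and NLoS links to all the other BSs. The number of BSs, the numbers of radio frequency (RF) chains, the two rates and the cell probabilities are arbitrary. We also allow the two rates to depend on the BS, and we allow users with no LoS link. In the original model, we then show that each of the other three policies is strictly worse, except for special traffic patterns (Theorem~\ref{thm:compare}). Finally, we consider arbitrary finite sets of rate vectors, a case left open in~\cite[Remark 1]{gupta}. There we do not prove maximal stability, but we show that the policy supports an explicit fraction of the capacity, which always exceeds one half (Theorem~\ref{thm:general}).

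Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the system and the policies. Section~\ref{sec:los} treats the LoS/NLoS model and Section~\ref{sec:general} treats arbitrary rates. Section~\ref{sec:examples} gives numerical examples and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}
\label{sec:related}
The closest work is~\cite{gupta}, from which we take the model and the four policies. Besides the theorem described above, it gives the stability region of the SNR based policy, bounds for the Load based and Mixed policies, and the capacity region in special cases. It builds on~\cite{kasbekar}, where Lyapunov functions were applied to small 802.11 networks in which all users of an access point get the same throughput. Bonald, Ibrahim and Roberts~\cite{bonald} used fluid limits to find the traffic capacity of association policies in some simple WLAN configurations. Index policies for mmWave association were developed in~\cite{singh}, in a model where the rate depends only on the BS.

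In queueing terms, the Throughput based policy is a shortest expected delay rule for processor sharing servers whose rates depend on both the job class and the server. Sharp stability criteria for shortest queue routing are known when service times depend on only one of the two~\cite{foss,bramson}; see also~\cite{kempen} for weighted rules with one class and two servers. When they depend on both, shortest queue routing can be unstable because it assigns jobs inefficiently~\cite{sharifnia}. The full capacity can be attained by rules based on \emph{workloads}, such as MinDrift~\cite{stolyar} and weighted workload routing~\cite{xie}. A workload rule for fading channels is analyzed in~\cite{li}. These rules use the classes or residual sizes of the jobs at each server, whereas the Throughput based policy sees only their total number. Cardinaels, Borst and van Leeuwaarden~\cite{cardinaels} study fast and slow servers much like our LoS and NLoS links, but their policy uses a slow server only when it is idle and gives priority to fast jobs. We are not aware of an earlier proof of Theorem~\ref{thm:main}.

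We use the fluid limit method~\cite{dai,robert}. Our main proof bounds the change in an energy at each BS by a supply term, and the supply terms cancel over the network; this scheme comes from the theory of dissipative systems~\cite{willems}. Theorem~\ref{thm:load} adapts the criterion of~\cite{foss} for server dependent service times and is included for comparison. The quadratic form used for Theorem~\ref{thm:general} is of the kind used in~\cite{cole} for static scheduling games.

\section{System Model and User Association Policies}
\label{sec:model}
\subsection{Network and Channel Model}
The set of BSs is $\B=\{1,\ldots,B\}$, and BS $i$ has $m_i\ge1$ RF chains. Arrivals form a Poisson process of rate $\lambda>0$. Each user independently has type $k$, from a finite set, with probability $p_k$. We write $\mathbf P=(p_k)$ and $\lambda_k=\lambda p_k$. A type $k$ user has the fixed data rate $r_{ik}\ge0$ with BS $i$, and at least one of its rates is positive. File sizes are independent and exponential with mean $1/\mu$.

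An arriving user joins a BS with which it has a positive rate and stays there until its file is sent. Interference is neglected, and each BS shares its RF chains equally in time among its users. So if BS $i$ has $X_i$ users, a type $k$ user among them is served at rate $r_{ik}\min(m_i,X_i)/X_i$. The \emph{state} $s$ lists the number of users at each BS at each data rate, and $|s|=\sum_iX_i$.

\subsection{User Association Policies}
A \emph{policy} specifies the probability $q_{ki}(s)$ that a type $k$ user who arrives in state $s$ joins BS $i$. The throughput of this user just after joining BS $i$ would be
\begin{equation}
\T_{ik}=\frac{r_{ik}\min(m_i,X_i+1)}{X_i+1}=\frac{m_ir_{ik}}{\max(X_i+1,m_i)}.
\label{eq:T}
\end{equation}
The four policies of~\cite{gupta} select the BS $i$ as follows.

\textbf{SNR based:} maximize $r_{ik}$.

\textbf{Load based:} minimize $X_i$.

\textbf{Throughput based:} maximize $\T_{ik}$.

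\textbf{Mixed:} maximize $\T_{ik}+\theta r_{ik}$, for a constant $\theta>0$.

The Load based policy breaks ties uniformly at random. The other policies may break ties by any rule, possibly randomized, that depends on $s$ and $k$.

\section{Stability Analysis of User Association Policies: LoS and NLoS Links}
\label{sec:los}
\subsection{Network Model}
\label{sec:losmodel}
In this section BS $i$ has an NLoS rate $c_{i1}>0$ and an LoS rate $c_{i2}>c_{i1}$. The types are $0,1,\ldots,B$, and
\[
r_{ii}=c_{i2},\qquad r_{ik}=c_{i1}\quad(k\ne i).
\]
Thus a user of type $k\ge1$ is in the cell of BS $k$, while a type $0$ user has no LoS link. The model of~\cite[Sections IV and V]{gupta} is the case $c_{i1}=c_1$, $c_{i2}=c_2$ and $p_0=0$.

Let $X_{i1}$ and $X_{i2}$ be the numbers of NLoS and LoS users at BS $i$, and define
\[
M_i=\mu m_ic_{i1},\qquad \kappa_i=\frac{c_{i2}}{c_{i1}}>1,\qquad \rho_i=\frac{\lambda_i}{\kappa_iM_i}.
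\]
A fully busy BS completes NLoS files at rate $M_i$, or LoS files at rate $\kappa_iM_i$. So $\rho_i$ is the load offered to BS $i$ by its own cell.

\subsection{CTMC Model and Background}
The material in this subsection applies to the general model of Section~\ref{sec:model}. Every policy induces a Continuous Time Markov Chain (CTMC) $S(t)$ with bounded transition rates. We take as its state space the set of states reachable from the empty state, so it is irreducible. The system is \emph{stable} if this chain is positive recurrent, and \emph{unstable} otherwise. The \emph{stability region} of a policy consists of the pairs $(\lambda,\mathbf P)$ at which it is stable. The \emph{capacity region} is the union of these regions over all policies. A policy is \emph{maximally stable} if the two regions coincide.

Let $\G$ be the generator of the chain, so that $\G V(s)$ is the drift of a function $V$ in state $s$. We use two known criteria: Foster's criterion~\cite[Ch.~I]{asmussen} and its fluid scale version~\cite[Ch.~9]{robert}.

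\begin{theorem}
\label{thm:foster}
Each of the following conditions implies that the system is stable.
(a) For some function $V\ge0$ and some $\epsilon>0$, we have $\G V(s)\le-\epsilon$ for all but finitely many $s$.
(b) For some $T>0$, we have $\mathbb E_s|S(|s|T)|/|s|\to0$ as $|s|\to\infty$.
\end{theorem}

Next, in a stable system, the stationary probability flow from $\{X_{ir}=n\}$ to $\{X_{ir}=n+1\}$ equals the reverse flow, for each coordinate $X_{ir}$ of the state. Summing over $n$ shows that the mean arrival and departure rates of each coordinate agree. Hence, in stationarity,
\begin{equation}
\mathbb E[\G W]=0\quad\text{for every linear function $W$ of the state.}
\label{eq:balance}
\end{equation}

\subsection{Stability Analysis}
Write $x^+=\max(x,0)$ and define the \emph{spare capacity}
\begin{equation}
\sigma=\sum_{i\in\B}M_i(1-\rho_i)^+-\sum_{i\in\B}(\lambda_i-\kappa_iM_i)^+-\lambda_0 .
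\label{eq:sigma}
\end{equation}
The first sum is the rate at which the underloaded BSs can accept NLoS users after serving their own cells. The remaining terms count the users who must use NLoS links. The contribution of BS $i$ to $\sigma$ is $\min(M_i-\lambda_i/\kappa_i,\ \kappa_iM_i-\lambda_i)$. Therefore $\sigma>0$ iff $\lambda<\lambda^*$, where
\begin{equation}
\lambda^*=\min_{\mathcal D\subseteq\B}\
\frac{\sum_{i\in\mathcal D}\kappa_iM_i+\sum_{i\in\B\setminus\mathcal D}M_i}
{p_0+\sum_{i\in\mathcal D}p_i+\sum_{i\in\B\setminus\mathcal D}p_i/\kappa_i}.
\label{eq:lambdastar}
\end{equation}
A standard workload argument gives the following bound.

\begin{theorem}
\label{thm:necessary}
In the model of Section~\ref{sec:losmodel}, every policy is unstable if $\lambda\ge\lambda^*$.
\end{theorem}

Our main result is that the Throughput based policy attains this bound.

\begin{theorem}
\label{thm:main}
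Consider the model of Section~\ref{sec:losmodel} with any $B$, any $m_i\ge1$, any rates $c_{i2}>c_{i1}>0$ and any $\mathbf P$. Under the Throughput based policy, the system is stable iff $\lambda<\lambda^*$. Hence this policy is maximally stable.
\end{theorem}

Theorem~\ref{thm:main} contains the three cases of~\cite[Theorem 6]{gupta}. In the case of two equally loaded cells, with $m_1=m_2=c_1=1$ and $c_2=2$, it raises the guarantee from $4\mu/3$ to the exact threshold $4\mu$. It also shows that the capacity region is $\{\lambda<\lambda^*\}$, which extends~\cite[Theorems 3 and 8]{gupta}.

The difficulty is that the number of users at a BS reflects its workload only after a delay. NLoS users admitted by a lightly loaded BS slow down its LoS users, whose number then grows. The BS may overshoot and push its own users onto NLoS links, which wastes capacity. Intuitively, the proof shows that such swings are damped. We assign to each BS an energy that depends on its number of users and on its excess of NLoS users, and we show that the total energy of the network decreases whenever $\sigma>0$.

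We now turn to the other policies. The SNR based policy is analyzed exactly in~\cite[Theorem 9]{gupta}. The next result closes the gap between the bounds of~\cite[Theorem 10]{gupta} for the Load based policy.

\begin{theorem}
\label{thm:load}
In the model of Section~\ref{sec:losmodel}, the Load based policy is stable iff $\lambda<\lambda_L$, where
\[
\lambda_L=\sum_{i\in\B}\nu_i,\qquad \nu_i=\frac{M_i}{1-p_i+p_i/\kappa_i}.
\]
\end{theorem}

The advantage of the Throughput based policy over the other three is usually strict.

\begin{theorem}
\label{thm:compare}
In the model of Section~\ref{sec:losmodel}, let $c_{i1}=c_1$ and $c_{i2}=c_2$ for all $i$, and let $p_0=0$.
(a) Suppose the ratios $p_i/m_i$, $i\in\B$, are not all equal. For every $\theta>0$ there is an $\epsilon>0$ such that the Mixed and SNR based policies are unstable for all $\lambda>\lambda^*-\epsilon$.
(b) If at least two of the $p_i$ are positive, then $\lambda_L<\lambda^*$.
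\end{theorem}

Intuitively, the Mixed policy uses an NLoS link only if the BS at its other end has a bounded number of users. Such a BS is idle for a positive fraction of the time, and near $\lambda^*$ the network cannot afford this.

\section{Stability Analysis of the Throughput Based Policy: Arbitrary Data Rates}
\label{sec:general}
\subsection{Network Model}
We return to the model of Section~\ref{sec:model}, with any finite set of rate vectors. A user may now have several LoS links, and some BSs may be out of its range. Let $c_1<\cdots<c_K$ be the distinct positive values among the $r_{ik}$, and let $X_{ir}$ be the number of users at BS $i$ with rate $c_r$. Put $c_0=0$ and
\[
\Gamma=\sum_{r=1}^K\frac{c_r-c_{r-1}}{c_r+c_{r-1}},\qquad \eta=\frac12+\frac1{2\Gamma}.
\]

\subsection{Stability Analysis}
\begin{theorem}
\label{thm:general}
If some policy is stable at $(\lambda,\mathbf P)$, then the Throughput based policy is stable at $(\lambda',\mathbf P)$ for all $0<\lambda'\le\eta\lambda$. Moreover,
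\[
\eta\ge\frac12+\max\left(\frac1{2K},\ \frac1{2+\ln(c_K/c_1)}\right).
\]
\end{theorem}

The fraction $\eta$ does not depend on the number of BSs or on which links have which rates. For example, with two rates and $c_2=2c_1$ it equals $7/8$ for every pattern of LoS, NLoS and absent links.

\begin{remark}
We do not know whether Theorem~\ref{thm:general} always holds with $\eta$ replaced by $1$. The proof of Theorem~\ref{thm:main} uses the fact that, in the fluid limit, a nonempty BS never admits NLoS users while its own users go elsewhere. This can fail for general rate vectors.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}
Table~\ref{tab} lists stability thresholds for $c_1=1$, $c_2=2$, $\mu=1$ and $p_0=0$. The last three columns are exact. They come from Theorem~\ref{thm:main}, Theorem~\ref{thm:load} and~\cite[Theorem 9]{gupta}, respectively.

\begin{table}[ht]
\centering
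\caption{Stability thresholds for the arrival rate $\lambda$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(m_i)$ & $(p_i)$ & Guarantee of~\cite[Theorem 6]{gupta} & Throughput & Load & SNR\\
\hline
$(1,1)$ & $(1,0)$ & $3$ & $3$ & $3$ & $2$\\
$(1,1)$ & $(1/2,1/2)$ & $4/3$ & $4$ & $8/3$ & $4$\\
$(1,1)$ & $(3/4,1/4)$ & none & $24/7$ & $96/35$ & $8/3$\\
$(2,3)$ & $(1/2,1/2)$ & none & $28/3$ & $20/3$ & $8$\\
$(1,1,1,1,1,1)$ & $(1/3,1/3,1/3,0,0,0)$ & none & $9$ & $33/5$ & $6$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}
In the Markovian LoS/NLoS model with at most one LoS link per user, no capacity is lost when users maximize their own throughput. The Throughput based policy achieves this without knowing the arrival rates or the workloads. For arbitrary finite sets of rate vectors it supports more than half of the capacity. Its exact stability region in that setting remains open, as do the exact region of the Mixed policy and the effects of mobility and of non-exponential file sizes.

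\appendix
In the proofs for Section~\ref{sec:los}, we put
\[
\pi_i=\begin{cases}1,&\rho_i\le1,\\ \kappa_i,&\rho_i>1,\end{cases}
\qquad \gamma_i=\pi_i(1-\rho_i).
\]
With this notation, \eqref{eq:sigma} reads $\sigma=\sum_iM_i\gamma_i-\lambda_0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:necessary}]
Let $W(s)=\sum_i\pi_i(X_{i1}+X_{i2}/\kappa_i)$. An NLoS admission raises $W$ by at least $1$. An LoS admission at BS $k$ raises it by $\pi_k/\kappa_k\le1$. So arrivals contribute at least $\lambda_0+\sum_i\pi_iM_i\rho_i$ to the drift. Departures from BS $i$ lower $W$ at rate $\pi_iM_i\min(m_i,X_i)/m_i$. Hence, under any policy,
\begin{equation}
\G W(s)\ge-\sigma+\sum_i\pi_iM_i\,\mathbf 1\{X_i=0\}.
\label{eq:Wdrift}
\end{equation}
In a stable system the empty state has positive stationary probability, so \eqref{eq:balance} gives $\sigma>0$.
\end{IEEEproof}

\medskip
\noindent\textbf{Fluid paths.} The next two proofs use the following construction. Fix a policy and a time $T>0$. Consider chains $S^n$ on a common probability space, with deterministic initial states such that $N_n=|S^n(0)|\to\infty$. For $t\in[0,T]$ let
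\[
A^n_{ki}(t)=\frac1{N_n}\int_0^{N_nt}\lambda_kq_{ki}(S^n(\tau))\,d\tau,\qquad
D^n_{ir}(t)=\frac1{N_n}\int_0^{N_nt}\frac{\mu m_ic_{ir}X^n_{ir}(\tau)}{\max(X^n_i(\tau),m_i)}\,d\tau .
\]
These are the scaled compensators of the arrivals and departures, and they have a common Lipschitz constant. We have
\begin{align*}
X^n_{i1}(N_nt)/N_n&=X^n_{i1}(0)/N_n+\textstyle\sum_{k\ne i}A^n_{ki}(t)-D^n_{i1}(t)+\xi^n_{i1}(t),\\
X^n_{i2}(N_nt)/N_n&=X^n_{i2}(0)/N_n+A^n_{ii}(t)-D^n_{i2}(t)+\xi^n_{i2}(t),
\end{align*}
where the $\xi^n_{ir}$ are martingales with $\mathbb E[\xi^n_{ir}(T)^2]=O(1/N_n)$.

A \emph{fluid path} is a uniform limit on $[0,T]$ of $(S^n(N_n\,\cdot)/N_n,A^n,D^n)$ along a sequence of sample paths on which $\xi^n\to0$ uniformly. It is Lipschitz. For a fluid path, let $f_i(t)$ and $h_i(t)$ be the limits of $X^n_{i1}(N_nt)/(N_nM_i)$ and $X^n_{i2}(N_nt)/(N_nM_i)$, and let $a_{ki}=\dot A_{ki}$. Define
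\[
z_i=f_i+h_i,\qquad u_i=\frac{f_i}{z_i}\ \ (\text{if }z_i>0),\qquad
b_i=\frac1{M_i}\sum_{k\ne i}a_{ki},\qquad d_i=\frac{\lambda_i-a_{ii}}{M_i}.
\]
Thus $u_i$ is the fraction of NLoS users at BS $i$, $b_i$ measures the NLoS users that it admits, and $d_i$ measures the users diverted from its cell.

\begin{lemma}
\label{lem:fluid}
(a) Every fluid path has $\sum_iM_iz_i(0)=1$. At almost every time, $b_i,d_i\ge0$ and
\begin{gather}
\sum_iM_ib_i=\lambda_0+\sum_iM_id_i,\label{eq:cons}\\
\dot f_i=b_i-u_i,\qquad \dot h_i=\kappa_i\rho_i-d_i-\kappa_i(1-u_i)\qquad\text{if }z_i>0.\label{eq:fluid}
\end{gather}
(b) If, for some $T$, every fluid path has $z_i(T)=0$ for all $i$, then the system is stable.
\end{lemma}

\begin{IEEEproof}
(a) The initial condition follows from the scaling. The signs of $b_i,d_i$ and \eqref{eq:cons} follow from $a_{ki}\ge0$ and $\sum_ia_{ki}=\lambda_k$. If $z_i(t)>0$, then on a neighborhood of $t$ in scaled time, $X^n_i\ge m_i$ for large $n$ and $X^n_{i1}/X^n_i\to u_i$ uniformly. So $\dot D_{i1}=M_iu_i$ and $\dot D_{i2}=\kappa_iM_i(1-u_i)$ there, which gives \eqref{eq:fluid}.

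(b) Take any sequence of initial states with $N_n\to\infty$. By Doob's inequality it has a subsequence along which, almost surely, $\xi^n\to0$ uniformly. On each such sample point, the Arzel\`a--Ascoli theorem shows that every further subsequence has a fluid path as a limit point. So $|S^n(N_nT)|/N_n\to0$ almost surely along the subsequence. These variables are bounded in $L^2$, because $|S^n(N_nT)|$ is at most $N_n$ plus a Poisson variable of mean $\lambda N_nT$. Hence their means tend to $0$. Since the original sequence was arbitrary, Theorem~\ref{thm:foster}(b) applies.
\end{IEEEproof}

\medskip
\noindent\textbf{The energy of a BS.} We consider one BS and drop its index. For $0\le f\le z$, define
\begin{equation}
E(z,f)=\begin{cases}
\frac12\left[\gamma z^2+\kappa(f-\gamma z)^2\right],&\rho\le1,\ \kappa(f-\gamma z)\le z,\\[2pt]
\frac12\beta f^2,&\rho\le1,\ \kappa(f-\gamma z)>z,\\[2pt]
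\frac12\left[\gamma z^2/\kappa^2+f^2\right],&\rho>1,
\end{cases}
\label{eq:E}
\end{equation}
where, for $\rho\le1$, we set $\beta=\kappa/(1+\kappa\gamma)$. The first two branches meet on the line $z=\beta f$. There both have the value $z^2/(2\beta)$ and the partial derivatives $E_z=0$ and $E_f=z$. So $E$ is continuously differentiable. On the second branch $\beta f>z$, so $E>z^2/(2\beta)\ge\gamma z^2/2$. Consequently,
\begin{equation}
E\ge\frac{\gamma z^2}{2}\ \text{ if }\rho\le1,\qquad E\ge\frac{\gamma z^2}{2\kappa^2}\ \text{ if }\rho>1.
\label{eq:Elower}
\end{equation}

For $z>0$ and numbers $b,d\ge0$, let
\begin{equation}
u=\frac fz,\qquad e=u-(1-\rho)^+,\qquad w=\kappa\rho-\kappa(1-u)-u=(\kappa-1)e-\gamma,\qquad v=w+b-d.
\label{eq:v}
\end{equation}
By \eqref{eq:fluid}, along a fluid path $\dot z=v$ and $\dot E=E_zv+E_f(b-u)$.

\begin{lemma}
\label{lem:energy}
If $z>0$, $b,d\ge0$ and $bd=0$, then
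\[
\Delta:=v\left(b-\frac d{\kappa^2}\right)-\frac{E_zv+E_f(b-u)}{z}\ \ge\ \frac16\left(\frac{v^2}{\kappa^2}+e^2\right).
\]
\end{lemma}

\begin{IEEEproof}
We use the inequality
\begin{equation}
v(v-x)\ge(v^2-x^2)/2\qquad\text{for all real }x,
\label{eq:elem}
\end{equation}
and treat the three branches of \eqref{eq:E} in turn.

\textbf{Case 1: $\rho\le1$ and $\kappa e\le1$.} Here $\gamma=1-\rho\ge0$, $w=\kappa e-u$, $E_z=\gamma(1-\kappa e)z\ge0$ and $E_f=\kappa ez$.

(I) Let $d=0$. Then $b=v+\gamma-(\kappa-1)e$ and $b-u=v-\kappa e$. So
\begin{align*}
\Delta&=v\big(v+\gamma-(\kappa-1)e\big)-\gamma(1-\kappa e)v-\kappa e(v-\kappa e)\\
&=v^2-(\kappa-1+\kappa\rho)\,ev+\kappa^2e^2 .
\end{align*}
Now $0\le\kappa-1+\kappa\rho\le2\kappa-1$ and $|ev|\le(v^2+\kappa^2e^2)/(2\kappa)$. Therefore
\begin{equation}
\Delta\ge\frac{v^2+\kappa^2e^2}{2\kappa}\ge\frac12\left(\frac{v^2}{\kappa^2}+e^2\right).
\label{eq:case1}
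\end{equation}

(II) Let $b=0$. Then $v-w=-d\le0$. Using $E_z\ge0$, and then \eqref{eq:case1} with $b=d=0$, we get
\[
\frac{E_zv-E_fu}{z}\le\frac{E_zw-E_fu}{z}\le-\frac{w^2+\kappa^2e^2}{2\kappa}.
\]
By \eqref{eq:elem},
\[
\Delta\ge\frac{v^2-w^2}{2\kappa^2}+\frac{w^2+\kappa^2e^2}{2\kappa}\ge\frac12\left(\frac{v^2}{\kappa^2}+e^2\right).
\]

\textbf{Case 2: $\rho\le1$ and $\kappa e>1$.} Here $E_z=0$, $E_f=\beta uz$ and $0<e\le u$. Since $\beta u>1$, we have $\beta>1$. Also $u=e+\gamma\le e(1+\kappa\gamma)$, that is, $\beta u\le\kappa e$. As $w=\kappa e-u$, it follows that
\[
0\le(\beta-1)u\le w\le(\kappa-1)u .
\]

(I) Let $d=0$. Then
\[
\Delta=b(b+w)-\beta ub+\beta u^2\ge b^2-bu+u^2\ge\tfrac12(b^2+u^2).
\]
Since $0\le v/\kappa\le b+u$, we have $v^2/\kappa^2+e^2\le3(b^2+u^2)$, and the bound follows.

(II) Let $b=0$. By \eqref{eq:elem} and $0\le w\le\kappa u$,
\[
\Delta=\frac{v(v-w)}{\kappa^2}+\beta u^2\ge\frac12\left(\frac{v^2}{\kappa^2}+u^2\right).
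\]

\textbf{Case 3: $\rho>1$.} Let $g=\rho-1>0$. Here $\gamma=-\kappa g$, $e=u$, $w=(\kappa-1)u+\kappa g$, $E_z=\gamma z/\kappa^2$ and $E_f=uz$.

(I) Let $d=0$. Then $\Delta=v(b+g/\kappa)-ub+u^2$, and
\[
v(b+g/\kappa)\ge(b+\kappa g)(b+g/\kappa)\ge(b+g)^2 .
\]
With $b'=b+g$, this gives $\Delta\ge b'^2-b'u+u^2$. Also $0\le v/\kappa\le b'+u$, so we conclude as in Case 2(I).

(II) Let $b=0$. By \eqref{eq:elem},
\[
\Delta=\frac{v(v-w-\gamma)}{\kappa^2}+u^2=\frac{v\big(v-(\kappa-1)u\big)}{\kappa^2}+u^2\ge\frac12\left(\frac{v^2}{\kappa^2}+u^2\right).
\]
This covers all cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:necessary}, it remains to prove stability when $\sigma>0$. Take a fluid path of the Throughput based policy, and let
\[
y=\min_iz_i,\qquad \bar z=\max_iz_i,\qquad v_i=\dot z_i,\qquad \phi_i=\frac12\left(\frac{z_i^2}{\kappa_i^2}-y^2\right).
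\]
Our Lyapunov function is
\[
V=\sum_{i\in\B}M_iE_i(z_i,f_i)+U,\qquad U=\sum_{i\in\B}\lambda_i\phi_i^+-\frac{\lambda_0y^2}{2}.
\]
It is Lipschitz in $t$. Below, $C_1,C_2,C_3$ are positive constants that depend only on the parameters of the system.

\textbf{Step 1: The association decisions.} By \eqref{eq:T}, a type $k$ user joins a BS $i$ that minimizes $\max(X_i+1,m_i)/(\mu m_ir_{ik})$. After division by $N_n$, this quantity converges uniformly to $z_i$ if $i\ne k$, and to $z_k/\kappa_k$ if $i=k$. The least of these limits is $y$ for $k=0$ and $\min(y,z_k/\kappa_k)$ for $k\ge1$. If the limit for BS $i$ exceeds the least one at time $t$, then for large $n$ no type $k$ user can choose BS $i$ near $t$. Hence $a_{ki}=0$ near $t$. It follows that, almost everywhere,
\begin{equation}
z_i>y\Rightarrow b_i=0,\qquad z_i<\kappa_iy\Rightarrow d_i=0,\qquad z_i>\kappa_iy\Rightarrow M_id_i=\lambda_i .
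\label{eq:routing}
\end{equation}
In particular, if $z_i>0$ and $b_i>0$, then $z_i=y<\kappa_iy$ and so $d_i=0$. Thus Lemma~\ref{lem:energy} applies to every BS with $z_i>0$.

\textbf{Step 2: $V$ is comparable to $\bar z^2$.} Note that $y^2/2+\phi_i^+=\frac12\max(y^2,z_i^2/\kappa_i^2)$ lies between $z_i^2/(2\kappa_i^2)$ and $z_i^2/2$. Also, $\gamma_i\ge0$ if $\rho_i\le1$ and $\gamma_i<0$ otherwise. So \eqref{eq:Elower} gives $E_i\ge\gamma_i(y^2/2+\phi_i^+)$ in both cases. Since $\lambda_i=M_i\kappa_i\rho_i$ and $\gamma_i+\kappa_i\rho_i\ge1$, we obtain, for every $j\in\B$,
\[
V\ge\frac{\sigma y^2}{2}+\sum_iM_i\phi_i^+\ge\min(\sigma,M_j)\frac{z_j^2}{2\kappa_j^2}.
\]
Each term of $V$ is at most a constant times $\bar z^2$. Hence
\begin{equation}
C_1\bar z^2\le V\le C_2\bar z^2 .
\label{eq:comparable}
\end{equation}

\textbf{Step 3: $V$ is nonincreasing.} Consider a time in $(0,T)$ at which all of $f_i,h_i,y,\phi_i^+$ are differentiable and \eqref{eq:cons}, \eqref{eq:fluid} and \eqref{eq:routing} hold. Almost every time has these properties. We use the fact that a nonnegative function has derivative zero wherever it vanishes and is differentiable.

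First, we claim that $\lambda_i\frac{d}{dt}\phi_i^+=M_id_i\dot\phi_i$. If $\phi_i\ne0$, this follows from \eqref{eq:routing}. If $\phi_i=0$, then both $\phi_i^+$ and $\phi_i^+-\phi_i$ have derivative zero, so both sides vanish. Second, if $b_i>0$, then $z_i-y=0$ and hence $v_i=\dot y$. Combining these facts with \eqref{eq:cons},
\begin{align*}
\dot U&=\sum_i\frac{M_id_iz_iv_i}{\kappa_i^2}-\Big(\lambda_0+\sum_iM_id_i\Big)y\dot y\\
&=\sum_i\frac{M_id_iz_iv_i}{\kappa_i^2}-\sum_iM_ib_i\,y\dot y
=-\sum_iM_iz_iv_i\left(b_i-\frac{d_i}{\kappa_i^2}\right).
\end{align*}
A BS with $z_i=0$ contributes nothing to the last sum, and it has $\dot E_i=0$ because the gradient of $E_i$ vanishes at the origin. Applying Lemma~\ref{lem:energy} to the other BSs gives
\begin{equation}
\dot V=-\sum_{i:z_i>0}M_iz_i\Delta_i\le-\frac16\sum_{i:z_i>0}M_iz_i\left(\frac{v_i^2}{\kappa_i^2}+e_i^2\right).
\label{eq:Vdot}
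\end{equation}

\textbf{Step 4: The rate of decrease.} At such a time, suppose $\bar z>0$ and choose $j$ with $z_j=\bar z$. There are two possibilities.

(I) $z_j>\kappa_jy$. By \eqref{eq:routing}, $b_j=0$ and $d_j=\kappa_j\rho_j$. So $v_j=-\kappa_j(1-u_j)-u_j\le-1$, and \eqref{eq:Vdot} gives $\dot V\le-M_j\bar z/(6\kappa_j^2)$.

(II) $z_j\le\kappa_jy$. Then $z_i\ge\bar z/\kappa_j>0$ for all $i$. By \eqref{eq:v} and \eqref{eq:cons},
\[
\sum_iM_i\big((\kappa_i-1)e_i-v_i\big)=\sum_iM_i(\gamma_i-b_i+d_i)=\sigma .
\]
The Cauchy--Schwarz inequality now gives
\[
\sigma^2\le\Big(2\sum_iM_i\kappa_i^2\Big)\sum_iM_i\left(\frac{v_i^2}{\kappa_i^2}+e_i^2\right).
\]
By \eqref{eq:Vdot}, $\dot V\le-\sigma^2\bar z\big/\big(12\kappa_j\sum_iM_i\kappa_i^2\big)$.

In both cases \eqref{eq:comparable} yields $\dot V\le-C_3\sqrt V$. So $\sqrt V$ decreases at rate at least $C_3/2$ until it reaches zero, and then it stays at zero. Since $\bar z(0)\le1/\min_iM_i$, every fluid path has $\bar z(T)=0$ for $T=2\sqrt{C_2}/(C_3\min_iM_i)$. By Lemma~\ref{lem:fluid}(b), the system is stable.
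\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:load}]
Let $L(s)=\sum_i(\nu_i/M_i)(X_{i1}+X_{i2}/\kappa_i)$. Under the Load based policy, $q_{ki}(s)$ does not depend on $k$. So a user who joins BS $i$ has an LoS link to it with probability $p_i$, and the mean increase of $L$ at an arrival is $1$. Thus
\[
\G L(s)=\lambda-\sum_i\nu_i\frac{\min(m_i,X_i)}{m_i}.
\]
If $\lambda\ge\lambda_L$, this is nonnegative in every state and positive in the empty state. By \eqref{eq:balance}, the system is unstable.

Now let $\lambda<\lambda_L$. On a fluid path $a_{ki}=p_ka_i$, where $a_i=\sum_ka_{ki}$ and $\sum_ia_i=\lambda$. Put $\ell=\sum_i\nu_i(f_i+h_i/\kappa_i)$. Almost everywhere, the $i$th term has derivative $a_i-\nu_i$ if $z_i>0$, by \eqref{eq:fluid}, and derivative $0$ if $z_i=0$. If all $z_i$ are positive, then $\dot\ell=\lambda-\lambda_L$. If some but not all are zero, then the policy gives $a_i=0$ whenever $z_i>0$, so $\dot\ell\le-\min_i\nu_i$. Hence $\ell$ reaches zero within a bounded time and stays there. Lemma~\ref{lem:fluid}(b) gives stability.
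\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:compare}]

\textbf{Proof of part (a):} Under the Mixed policy, a user can choose an NLoS link to BS $i$ only if $m_ic_1/(X_i+1)+\theta c_1>\theta c_2$. So there is an integer $N\ge1$, independent of $\lambda$, such that NLoS users join BS $i$ only when $X_i<N$. The same is true of the SNR based policy, which never uses an NLoS link.

Suppose one of these policies is stable at some $\lambda$. Then $\lambda<\lambda^*$ by Theorem~\ref{thm:necessary}. A nonempty BS has departure rate at least $\mu c_1$. So, in stationarity, flow balance gives $\mu c_1\mathbb P(X_i=n+1)\le\lambda^*\mathbb P(X_i=n)$, and therefore
\[
\mathbb P(X_i<N)\le C\,\mathbb P(X_i=0),\qquad C=\sum_{n=0}^{N-1}\left(\frac{\lambda^*}{\mu c_1}\right)^n .
\]
Let $J$ be the total stationary rate of NLoS admissions. Then $J\le\lambda^*C\sum_i\mathbb P(X_i=0)$. On the other hand, LoS users leave BS $k$ at rate at most $\mu m_kc_2$, so $J\ge\lambda p_k-\mu m_kc_2$ for every $k\in\B$. By \eqref{eq:balance} and \eqref{eq:Wdrift},
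\begin{equation}
\sigma\ge\mu c_1\sum_i\mathbb P(X_i=0)\ge\frac{\mu c_1}{\lambda^*C}\,(\lambda p_k-\mu m_kc_2).
\label{eq:mixed}
\end{equation}
At $\lambda=\lambda^*$ we have $\sum_iM_i\gamma_i=\sigma=0$. The $\rho_i$ are not all equal, so the $\gamma_i$ are not all zero. Hence some $\gamma_k$ is negative, that is, $\lambda^*p_k>\mu m_kc_2$. For this $k$, as $\lambda\uparrow\lambda^*$, the left side of \eqref{eq:mixed} tends to zero while the right side has a positive limit. So \eqref{eq:mixed} fails for all $\lambda$ sufficiently close to $\lambda^*$, which proves (a).

\textbf{Proof of part (b):} Let $\kappa=c_2/c_1$, and evaluate $\sigma$ and the $\pi_i$ at $\lambda=\lambda_L$. Using $M_i=\nu_i(1-p_i+p_i/\kappa)$,
\[
\sigma=\sum_i\pi_iM_i-\Big(\sum_i\nu_i\Big)\sum_{k\in\B}\frac{p_k\pi_k}{\kappa}
=\sum_i\nu_i\sum_{k\in\B\setminus\{i\}}p_k\left(\pi_i-\frac{\pi_k}{\kappa}\right).
\]
Every term is nonnegative. Take two cells $i\ne k$ with positive probabilities, labeled so that $\pi_i\ge\pi_k$. The corresponding term is positive. Thus $\sigma>0$, which means that $\lambda_L<\lambda^*$.
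\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Take a policy that is stable at $(\lambda,\mathbf P)$, and let $\alpha_{ki}$ be the stationary mean of its $q_{ki}$. Then $\sum_i\alpha_{ki}=1$, and $\alpha_{ki}=0$ when $r_{ik}=0$. Applying \eqref{eq:balance} to $\sum_rX_{ir}/(\mu m_ic_r)$ gives
\[
\varrho_i:=\sum_{k:r_{ik}>0}\frac{\lambda p_k\alpha_{ki}}{\mu m_ir_{ik}}=\frac{\mathbb E[\min(m_i,X_i)]}{m_i}<1 .
\]
Now consider the Throughput based policy at $(\lambda',\mathbf P)$, and let
\[
Q(s)=\sum_i\frac1{2\mu m_i}\sum_{r,r'}\frac{X_{ir}X_{ir'}}{\max(c_r,c_{r'})}.
\]

\textbf{Arrivals.} A type $k$ user who joins BS $i$ raises $Q$ by at most
\[
\frac{X_i+1/2}{\mu m_ir_{ik}}\le\frac1{\mu\T_{ik}}\le\frac{X_i+m_i}{\mu m_ir_{ik}}.
\]
The policy minimizes the middle expression over $i$, and this minimum is at most its average with the weights $\alpha_{ki}$. Since $\lambda'\le\eta\lambda$, arrivals contribute at most $\eta\sum_i\varrho_i(X_i+m_i)$ to $\G Q$.

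\textbf{Departures.} If $X_i\ge m_i$, departures from BS $i$ lower $Q$ at rate
\[
\sum_r\frac{c_rX_{ir}}{X_i}\left(\sum_{r'}\frac{X_{ir'}}{\max(c_r,c_{r'})}-\frac1{2c_r}\right)=\frac{X_i}2+\frac{Z_i}{2X_i}-\frac12,
\qquad Z_i=\sum_{r,r'}X_{ir}X_{ir'}\frac{\min(c_r,c_{r'})}{\max(c_r,c_{r'})},
\]
where we symmetrized the double sum. Let $Y_l=\sum_{r\ge l}X_{ir}/c_r$. The ratio in $Z_i$ equals $\min(c_r,c_{r'})^2/(c_rc_{r'})$, so
\[
Z_i=\sum_{l=1}^K(c_l^2-c_{l-1}^2)Y_l^2,\qquad X_i=\sum_{l=1}^K(c_l-c_{l-1})Y_l .
\]
By the Cauchy--Schwarz inequality, $X_i^2\le\Gamma Z_i$. The rate of decrease is therefore at least $\eta X_i-1/2$. If $X_i<m_i$, the rate of decrease is nonnegative. As $\Gamma\ge1$ and so $\eta\le1$, the rate is at least $\eta X_i-m_i$ in both cases.

Combining the two estimates,
\[
\G Q(s)\le-\eta\sum_i(1-\varrho_i)X_i+2\sum_im_i ,
\]
and Theorem~\ref{thm:foster}(a) gives stability.

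Finally, each term of $\Gamma$ is at most $1$, so $\Gamma\le K$. For $r\ge2$, the $r$th term equals $\tanh\big(\frac12\ln(c_r/c_{r-1})\big)$, which is at most $\frac12\ln(c_r/c_{r-1})$. So $\Gamma\le1+\frac12\ln(c_K/c_1)$. These two inequalities give the stated bound on $\eta$.
\end{IEEEproof}

\end{document}
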